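\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\sgn}{\operatorname{sgn}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Forward Euler for the Regularized KL Divergence]
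{Forward Euler for the Regularized KL Divergence: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xu and Li showed that forward Euler can fail for the Wasserstein gradient flow of the Kullback--Leibler (KL) divergence, and that it recovers the usual rates of projected gradient descent on a bounded convex domain once the entropy is regularized by a Gaussian kernel. We give a short, self-contained proof of their convergence theorem. Two elementary bounds on the logarithm yield a first-order expansion of the regularized functional along every coupling, and all the rates then follow from a single one-step inequality. The proof needs no Lipschitz estimate on the gradient, no Lions calculus, and no transfer of convexity to a Hilbert space. It also allows larger step sizes.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

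A common way to minimize a functional $F$ over probability measures is to move mass against the gradient of its first variation. The explicit version of this idea is the forward Euler (FE) scheme
\begin{equation}\label{eqn:FE}
\rho_{n+1}=\Bigl(\operatorname{Id}-h_n\nabla\tfrac{\delta F}{\delta\rho}\big|_{\rho_n}\Bigr)_{\#}\rho_n\,.
\end{equation}
When $F$ is the KL divergence from a target $\rho^*=e^{-U}$, Xu and Li~\cite{XL} found examples in which~\eqref{eqn:FE} stays away from $\rho^*$ however small the steps are. As a remedy they work on a bounded convex set $\cC\subset\R^d$, project back onto $\cC$ after each step, and replace KL by
\begin{equation}\label{eqn:F}
F^\epsilon[\rho]=\int U\,\rd\rho+H[\rho]\,,\qquad
H[\rho]=\int\ln(\varphi*\rho)\,\rd\rho\,,\qquad
\varphi(z)=e^{-|z|^2/(2\epsilon)}\,,
\end{equation}
where $\epsilon>0$. Their main theorem~\cite[Theorem~4.5]{XL} gives energy decay and a rate of approach to stationarity, an $O(1/n)$ rate under geodesic convexity, and a linear rate under strong geodesic convexity.

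Most of the work in their proof goes into comparing the gradient at two different measures, and into carrying the problem to a Hilbert space. The conclusions, however, involve only energies and distances. This leads to the following question.

\medskip
\begin{center}
\textbf{Main Question:}\quad\emph{Can the rates be obtained by estimating $F^\epsilon$ alone?}
\end{center}
\medskip

They can. Theorem~\ref{thm:main} proves all of them in this way. For $\cC$ inside the ball of radius $R_0$ and $\nabla U$ Lipschitz with constant $C_1$, it admits every step size $h\le 1/L_*$, while~\cite{XL} asks for $h\le1/L_{\mathrm{XL}}$, where
\begin{equation}\label{eqn:L}
L_*:=C_1+\frac{2}{\epsilon}e^{2R_0^2/\epsilon}
\;<\;L_{\mathrm{XL}}:=C_1+\frac{3}{\epsilon}e^{8R_0^2/\epsilon}\,.
\end{equation}

\subsection{Brief overview}
The proof has two steps. First, the change in $H$ along a coupling is an average of terms $\ln\E'[wr]$, where $w$ is a probability weight and $r$ is a ratio of two Gaussians. Such a term lies between $\E'[w\ln r]$ and $\E'[w(r-1)]$. These two bounds have the same linear part, which is exactly the gradient used by the scheme, and both have quadratic remainders. This gives Lemma~\ref{lem:expansion}. No quotient has to be differentiated or compared with another quotient.

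Second, we couple $\rho_n$ optimally with the minimizer, and choose this coupling afresh for each $n$. Convexity is then used only along a geodesic, which is where it is assumed. One step of the scheme may destroy the optimality of the coupling, but the true distance is then smaller, and this only helps.

The complete proof occupies Section~\ref{sec:reg}, with notation from Section~\ref{sec:prelim}. Section~\ref{sec:breakdown} recalls why regularization is needed. The appendices contain complements that the proof does not use.

\subsection{Related works}
The regularization~\eqref{eqn:F} comes from the blob method of Carrillo, Craig and Patacchini~\cite{CCP}. Their differentiability and semiconvexity results concern energies $\int f(\varphi*\rho)\,\rd\rho$ with $f$ convex, and so leave out $f=\ln$.

The only earlier proof of the convergence theorem known to us is the original one. It has four parts. Lipschitz bounds for the first variation and its gradient are obtained term by term \cite[Lemma~4.2, Appendices~B--D]{XL}. Results of Carmona and Delarue~\cite{CD}, adapted to $\cC$, turn these bounds into differentiability of the lift of $F^\epsilon$ to $L^2$. A theorem of Parker~\cite{P}, also adapted to $\cC$, turns geodesic convexity into convexity of the lift. Finally, the rates are proved one at a time in Hilbert space \cite[Appendix~E]{XL}. Recent work on accelerated methods~\cite{N},~\cite{U} also proceeds by lifting, and~\cite[Theorem~2]{U} supplies a constrained version of Parker's theorem. The general convergence results of those papers take smoothness as a hypothesis. In our proof Lemma~\ref{lem:expansion} replaces the first two parts, the third is not needed, and the fourth reduces to one inequality.

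Our second step adapts a known argument. The Euclidean one-step inequality is classical; see Beck and Teboulle~\cite{BT}. Wasserstein versions, with a new optimal transport at each step, appear in Salim, Korba and Luise~\cite{SKL} and in Bonet et al.~\cite[Propositions~3 and~4]{B}. Particle-wise projection onto a support constraint is used by Lanzetti et al.~\cite{L}. We work with couplings instead of maps, since the iterates need not have densities. The two bounds on the logarithm are also familiar: the lower one underlies the EM algorithm~\cite{DLR}, and the upper one is the tangent-line bound. Our contribution is the observation that together they give all the regularity of $F^\epsilon$ that the theorem requires.

\section{Basics and notations}\label{sec:prelim}

We use the following conventions.
\begin{itemize}
\item[--] \textbf{Domain.} The set $\cC\subset\{x\in\R^d:|x|\le R_0\}$ is nonempty, convex and closed (closedness is needed to define the projection). No boundary regularity is assumed. We write $\cP(\cC)=\cP_2(\cC)$ for the probability measures on $\cC$.
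\item[--] \textbf{Projection.} The nearest point $p=\proj_\cC(z)$ satisfies
\begin{equation}\label{eqn:proj}
(z-p)\cdot(y-p)\le0\qquad\text{for all }y\in\cC\,,
\end{equation}
as one sees by differentiating $|z-p-t(y-p)|^2$ at $t=0^+$.
\item[--] \textbf{Couplings.} For random vectors, $\langle X,Y\rangle=\E[X\cdot Y]$ and $\|X\|^2=\E|X|^2$. A coupling of $\rho$ and $\sigma$ is a pair $(X,Y)$ with $X\sim\rho$ and $Y\sim\sigma$. The distance $W_2(\rho,\sigma)$ is the least value of $\|X-Y\|$ over couplings. On $\cP(\cC)$ it is attained, by weak compactness, and a coupling that attains it is called optimal.
\end{itemize}

\begin{definition}[Geodesic convexity]\label{def:convex}
Let $m\ge0$. A functional $F$ on $\cP(\cC)$ is \emph{geodesically $m$-convex} if any $\rho,\sigma\in\cP(\cC)$ have an optimal coupling $(X,Y)$ such that, with $X_t=X+t(Y-X)$,
\begin{equation}\label{eqn:convex}
F[\Law X_t]\le(1-t)F[\rho]+tF[\sigma]-\tfrac m2t(1-t)W_2^2(\rho,\sigma)\,,\qquad t\in[0,1]\,.
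\end{equation}
The case $m=0$ is geodesic convexity, and $m>0$ is strong geodesic convexity.
\end{definition}

Requiring~\eqref{eqn:convex} for every optimal coupling would be a stronger hypothesis, so our result covers that convention as well.

\section{The breakdown without regularization}\label{sec:breakdown}

For context we recall the negative result of~\cite{XL}. The argument is theirs, written in terms of particles.

\begin{proposition}[{\cite[Theorem~3.3]{XL}}]
Let $F=\KL[\,\cdot\,|\rho^*]$, with $\rho^*$ the standard Gaussian on $\R$. Let $\rho_0\propto e^{-V_0}$, where $V_0(x)=x^2/2$ for $|x|<1$ and $V_0(x)=|x|-\frac12$ otherwise. For any steps $h_n\in(0,1)$, the iterates~\eqref{eqn:FE} satisfy $F[\rho_n]>0.019$ for all $n$.
\end{proposition}

\begin{proof}
The particles follow $X_{n+1}=(1-h_n)X_n-h_n(\ln\rho_n)'(X_n)$ with $X_0\sim\rho_0$. We claim that, for some $a_n,c_n\ge1$,
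\[
X_n=X_0\ \text{ if }|X_0|<1\,,\qquad
X_n=\sgn(X_0)\Bigl(c_n+\frac{|X_0|-1}{a_n}\Bigr)\ \text{ if }|X_0|>1\,.
\]
This holds for $n=0$ with $a_0=c_0=1$. If it holds for $n$, then $\rho_n\propto e^{-x^2/2}$ on $(-1,1)$, so the particles there do not move. On $\{|x|>c_n\}$ we have $\rho_n\propto e^{-a_n|x|}$, so the claim persists with $a_{n+1}=a_n/(1-h_n)$ and $c_{n+1}=(1-h_n)c_n+h_na_n$.

Thus the mass of $(-1,1)$ never changes. With $I=\int_{-1}^1e^{-x^2/2}\,\rd x$, it equals $I/(I+2e^{-1/2})<0.58519$, while $\rho^*((-1,1))=I/\sqrt{2\pi}>0.68268$. Pinsker's inequality $\KL[\rho|\rho^*]\ge2(\rho(S)-\rho^*(S))^2$, valid for every Borel set $S$, gives $F[\rho_n]>2(0.09749)^2>0.019$.
\end{proof}

\section{Regularized Kullback--Leibler divergence}\label{sec:reg}

We turn to the functional~\eqref{eqn:F}, under the hypothesis of~\cite{XL}.

\begin{assumption}[Potential function]\label{asp:U}
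The function $U$ is differentiable on $\cC$, and $\nabla U$ is $C_1$-Lipschitz there.
\end{assumption}

Put $K=e^{2R_0^2/\epsilon}$. We need two facts about the kernel:
\begin{equation}\label{eqn:kernel}
\varphi*\rho\ge\frac1K\ \text{ on $\cC$ for all }\rho\in\cP(\cC)\,,\qquad
\nabla^2\varphi\preceq\frac1\epsilon I_d\ \text{ on }\R^d\,.
\end{equation}
The first holds because $\cC$ has diameter at most $2R_0$. For the second, set $s=|z|^2/\epsilon$. Then $\nabla^2\varphi(z)=\varphi(z)(zz^\top/\epsilon^2-I_d/\epsilon)\preceq se^{-s/2}I_d/\epsilon$, and $se^{-s/2}\le2/e<1$.

To write down the scheme, differentiate $F^\epsilon[\rho+t(\sigma-\rho)]$ at $t=0^+$. The lower bound in~\eqref{eqn:kernel} justifies doing so under the integral, and the result is
\[
\int\bigl(U+\ln(\varphi*\rho)\bigr)\,\rd(\sigma-\rho)
+\int\frac{\varphi*(\sigma-\rho)}{\varphi*\rho}\,\rd\rho\,.
\]
Since $\varphi$ is even, the first variation is $U+\ln(\varphi*\rho)+\varphi*\frac{\rho}{\varphi*\rho}$. Its gradient is $g_\rho:=\nabla\frac{\delta F^\epsilon}{\delta\rho}\big|_\rho=\nabla U+v_\rho$, where
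\begin{equation}\label{eqn:v}
v_\rho(x)=\int\nabla\varphi(x-x')\left(\frac1{(\varphi*\rho)(x)}+\frac1{(\varphi*\rho)(x')}\right)\rd\rho(x')\,.
\end{equation}

\subsection{Smoothness along couplings}
The next lemma is the only estimate on $F^\epsilon$ that we use.

\begin{lemma}\label{lem:expansion}
For every coupling $(X,Y)$ of $\rho,\sigma\in\cP(\cC)$,
\begin{equation}\label{eqn:H_expansion}
\bigl|H[\sigma]-H[\rho]-\langle v_\rho(X),Y-X\rangle\bigr|\le\frac K\epsilon\|Y-X\|^2\,.
\end{equation}
Consequently, under Assumption~\ref{asp:U} and with $L_*=C_1+2K/\epsilon$,
\begin{equation}\label{eqn:F_expansion}
\bigl|F^\epsilon[\sigma]-F^\epsilon[\rho]-\langle g_\rho(X),Y-X\rangle\bigr|\le\frac{L_*}2\|Y-X\|^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $(X',Y')$ be an independent copy of $(X,Y)$, and let $\E'$ denote expectation over this copy only. Set
\[
Z=X-X'\,,\qquad D=(Y-X)-(Y'-X')\,,
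\]
so that $Y-Y'=Z+D$, and set
\[
A=\E'\varphi(Z)=(\varphi*\rho)(X)\,,\qquad B=\E'\varphi(Z+D)=(\varphi*\sigma)(Y)\,.
\]
Then $H[\sigma]-H[\rho]=\E\ln(B/A)$. The weight $w=\varphi(Z)/A$ and the ratio $r=\varphi(Z+D)/\varphi(Z)$ satisfy $\E'w=1$ and $\E'[wr]=B/A$. Jensen's inequality and the bound $\ln u\le u-1$ therefore give
\begin{equation}\label{eqn:sandwich}
\E'[w\ln r]\;\le\;\ln\frac BA\;\le\;\E'[w(r-1)]\,.
\end{equation}
For the left side, use $\ln r=-Z\cdot D/\epsilon-|D|^2/(2\epsilon)$, together with $\nabla\varphi(Z)=-Z\varphi(Z)/\epsilon$ and $\varphi\le1$. For the right side, use Taylor's theorem and the Hessian bound in~\eqref{eqn:kernel}. We obtain
\[
\varphi(Z)\ln r\ge\nabla\varphi(Z)\cdot D-\frac{|D|^2}{2\epsilon}\,,\qquad
\varphi(Z)(r-1)\le\nabla\varphi(Z)\cdot D+\frac{|D|^2}{2\epsilon}\,.
\]
Divide by $A\ge1/K$ and insert into~\eqref{eqn:sandwich}:
\[
\left|\ln\frac BA-\E'\frac{\nabla\varphi(Z)\cdot D}{A}\right|\le\frac K{2\epsilon}\,\E'|D|^2\,.
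\]
Now take the full expectation. On the right,
\[
\E|D|^2=2\|Y-X\|^2-2|\E(Y-X)|^2\le2\|Y-X\|^2\,.
\]
In the linear term, exchange the two copies in the part containing $Y'-X'$. As $\nabla\varphi$ is odd, this gives
\[
\E\frac{\nabla\varphi(Z)\cdot D}{A}
=\E\left[\left(\frac{\nabla\varphi(X-X')}{(\varphi*\rho)(X)}+\frac{\nabla\varphi(X-X')}{(\varphi*\rho)(X')}\right)\cdot(Y-X)\right]
=\langle v_\rho(X),Y-X\rangle\,,
\]
which proves~\eqref{eqn:H_expansion}. To get~\eqref{eqn:F_expansion}, add the expectation of Taylor's bound $|U(Y)-U(X)-\nabla U(X)\cdot(Y-X)|\le\frac{C_1}2|Y-X|^2$.
\end{proof}

\subsection{Projected gradient descent for $F^\epsilon$}
Starting from any $\rho_0\in\cP(\cC)$, the scheme is
\begin{equation}\label{eqn:PGD}
\rho_{n+1}=\bigl(\proj_\cC\circ(\operatorname{Id}-h\,g_{\rho_n})\bigr)_\#\rho_n\,.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp:U} hold, let $0<h\le1/L_*$, and let $\rho_n$ be given by~\eqref{eqn:PGD}. Let $\rho_\opt$ be any minimizer of $F^\epsilon$ on $\cP(\cC)$, with value $F^\epsilon_\opt$.
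\begin{enumerate}
\item The sequence $F^\epsilon[\rho_n]$ is nonincreasing, and for $n\ge1$,
\begin{equation}\label{eqn:rate1}
\min_{0\le k\le n-1}W_2(\rho_k,\rho_{k+1})\le\sqrt{\frac{2h\,(F^\epsilon[\rho_0]-F^\epsilon_\opt)}{n}}\,.
\end{equation}
\item If $F^\epsilon$ is geodesically convex, then for $n\ge1$,
\begin{equation}\label{eqn:rate2}
F^\epsilon[\rho_n]-F^\epsilon_\opt\le\frac{W_2^2(\rho_0,\rho_\opt)}{2nh}\,.
\end{equation}
\item If $F^\epsilon$ is geodesically $m$-convex with $m>0$, then for $n\ge1$,
\begin{equation}\label{eqn:rate3}
W_2^2(\rho_n,\rho_\opt)\le(1-mh)^n\,W_2^2(\rho_0,\rho_\opt)\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k\ge0$ and $\sigma\in\cP(\cC)$, and let $(X,Y)$ be any optimal coupling of $\rho_k$ and $\sigma$. Put $G=g_{\rho_k}(X)$ and $X^+=\proj_\cC(X-hG)$, so that $X^+\sim\rho_{k+1}$. Since $L_*\le1/h$, Lemma~\ref{lem:expansion} applied to $(X,X^+)$ gives
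\[
F^\epsilon[\rho_{k+1}]\le F^\epsilon[\rho_k]+\langle G,X^+-X\rangle+\frac{\|X^+-X\|^2}{2h}\,.
\]
By~\eqref{eqn:proj} with $z=X-hG$ and $y=Y$,
\[
\langle G,X^+-Y\rangle\le\frac{\langle X-X^+,X^+-Y\rangle}h
=\frac{\|X-Y\|^2-\|X^+-Y\|^2-\|X^+-X\|^2}{2h}\,.
\]
Add the two inequalities. Since $\|X-Y\|=W_2(\rho_k,\sigma)$ and $\|X^+-Y\|\ge W_2(\rho_{k+1},\sigma)$, we find
\begin{equation}\label{eqn:one_step}
F^\epsilon[\rho_{k+1}]\le F^\epsilon[\rho_k]+\langle G,Y-X\rangle
+\frac{W_2^2(\rho_k,\sigma)-W_2^2(\rho_{k+1},\sigma)}{2h}\,.
\end{equation}
It remains to choose $\sigma$.

\smallskip
\emph{Take $\sigma=\rho_k$.} Then $Y=X$, and~\eqref{eqn:one_step} becomes
\[
W_2^2(\rho_k,\rho_{k+1})\le2h\bigl(F^\epsilon[\rho_k]-F^\epsilon[\rho_{k+1}]\bigr)\,.
\]
So the energy does not increase, and summing over $k<n$ proves~\eqref{eqn:rate1}.

\smallskip
\emph{Take $\sigma=\rho_\opt$.} Suppose that $F^\epsilon$ is geodesically $m$-convex with $m\ge0$, and use the optimal coupling from Definition~\ref{def:convex}. Lemma~\ref{lem:expansion} applied to $(X,X_t)$ gives $F^\epsilon[\Law X_t]=F^\epsilon[\rho_k]+t\langle G,Y-X\rangle+O(t^2)$. Substitute this into~\eqref{eqn:convex}, subtract $F^\epsilon[\rho_k]$, divide by $t$ and let $t\downarrow0$:
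\begin{equation}\label{eqn:tangent}
F^\epsilon[\rho_k]+\langle G,Y-X\rangle\le F^\epsilon[\sigma]-\frac m2W_2^2(\rho_k,\sigma)\,.
\end{equation}
With $d_k=W_2(\rho_k,\rho_\opt)$, inequalities~\eqref{eqn:one_step} and~\eqref{eqn:tangent} yield
\[
0\le2h\bigl(F^\epsilon[\rho_{k+1}]-F^\epsilon_\opt\bigr)\le(1-mh)\,d_k^2-d_{k+1}^2\,.
\]
For $m=0$, sum over $k<n$ and use $F^\epsilon[\rho_n]\le F^\epsilon[\rho_{k+1}]$ to get~\eqref{eqn:rate2}. For $m>0$, iterate $d_{k+1}^2\le(1-mh)d_k^2$ to get~\eqref{eqn:rate3}. (If $mh>1$, this inequality forces every $d_k$ to vanish.)
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rmk:compare}
By~\eqref{eqn:L}, Theorem~\ref{thm:main} covers every step size allowed in~\cite[Theorem~4.5]{XL}. Two displays of that theorem contain misprints, which are corrected above.
\begin{itemize}
\item In the counterpart of~\eqref{eqn:rate1}, the factor $h$ is printed in the denominator. The lemma in~\cite[Appendix~E]{XL} from which it is quoted has $h$ in the numerator. For $h\le1$, our bound implies the printed one.
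\item In the counterpart of~\eqref{eqn:rate2}, the right side is printed with $\rho_n$ in place of $\rho_0$. The proof in~\cite{XL} arrives at $\rho_0$.
\end{itemize}
Appendix~\ref{app:misprints} shows that neither printed form holds in general.
\end{remark}

\begin{remark}[Differentiability]
Lemma~\ref{lem:expansion} also contains~\cite[Theorem~4.3]{XL}. For optimal couplings,~\eqref{eqn:F_expansion} says that $g_\rho$ is a Wasserstein gradient of $F^\epsilon$ at $\rho$. For arbitrary couplings, it says that $X\mapsto F^\epsilon[\Law X]$ is Fr\'echet differentiable on the set of $\cC$-valued random vectors, with derivative $g_{\Law X}(X)$.
\end{remark}

\section{Conclusion and future work}
The convergence of FE for the regularized KL divergence rests on the two-sided bound~\eqref{eqn:sandwich} and the one-step inequality~\eqref{eqn:one_step}. Two limitations of the theorem itself remain.
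\begin{enumerate}
\item \textbf{Step size.} The constant $L_*$ is still exponential in $R_0^2/\epsilon$. The exponential enters only through the bound $A\ge1/K$, so this is the step to refine.
\item \textbf{Convexity.} Geodesic convexity of $F^\epsilon$ is a strong hypothesis. Let $x_*$ minimize $U$ on $\cC$. Since $v_{\delta_x}(x)=0$, the argument for~\eqref{eqn:tangent}, started at $\delta_{x_*}$, gives
\[
F^\epsilon[\sigma]\ge F^\epsilon[\delta_{x_*}]+\nabla U(x_*)\cdot(\E Y-x_*)\ge F^\epsilon[\delta_{x_*}]\,,\qquad Y\sim\sigma\,.
\]
So in the convex case a point mass is a minimizer; the corresponding fact for convex lifts is noted in~\cite[Section~1.2]{U}. For sampling, it would be useful to have rates under a weaker hypothesis.
\end{enumerate}

\appendix

\section{The Lipschitz constant of the gradient}\label{app:lip}

In~\cite{XL} the step size is expressed through a Lipschitz constant of the map $G[X]=g_{\Law X}(X)$. Although we did not need this Lipschitz property, it follows from Lemma~\ref{lem:expansion} by a standard polarization argument. This recovers~\cite[Corollary~4.4]{XL} with the smaller constant $L_*$.

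\begin{corollary}
Under Assumption~\ref{asp:U}, $\|G[Y]-G[X]\|\le L_*\|Y-X\|$ for every pair $(X,Y)$ of $\cC$-valued random vectors. Moreover, Theorem~\ref{thm:main} remains true when $L_*$ is replaced by any Lipschitz constant $L>0$ of $G$.
\end{corollary}

\begin{proof}
For bounded random vectors $P,Q$, write $v[P]=v_{\Law P}(P)$ and
\[
\mathcal R(P,Q)=H[\Law Q]-H[\Law P]-\langle v[P],Q-P\rangle\,.
\]
Let $V=Y-X$, and let $W$ be a bounded random vector with $\|W\|=\|V\|$. For an integer $N\ge1$, put $P_j=X+jV/N$ and $Q_j^\pm=\frac12(P_j+P_{j+1})\pm W/(2N)$. For $0\le j<N$,
\begin{align*}
\frac1N\langle v[P_{j+1}]-v[P_j],W\rangle
={}&\mathcal R(P_j,Q_j^+)-\mathcal R(P_j,Q_j^-)\\
&-\mathcal R(P_{j+1},Q_j^+)+\mathcal R(P_{j+1},Q_j^-)\,.
\end{align*}
The four increments are $(\pm V\pm W)/(2N)$, and their squared norms add up to $2\|V\|^2/N^2$. All the points $P_j$ and $Q_j^\pm$ lie in the ball of radius $R_N=R_0+\|W\|_\infty/(2N)$. By~\eqref{eqn:H_expansion} on that ball, the right side is at most $2e^{2R_N^2/\epsilon}\|V\|^2/(\epsilon N^2)$. Summing over $j$, multiplying by $N$ and letting $N\to\infty$, we get
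\[
\langle v[Y]-v[X],W\rangle\le\frac{2K}\epsilon\|V\|^2\,.
\]
Choosing $W$ in the direction of the bounded random vector $v[Y]-v[X]$ shows that $\|v[Y]-v[X]\|\le(2K/\epsilon)\|V\|$. The term $\nabla U$ adds at most $C_1\|V\|$.

For the last claim, let $X_t=X+tV$. By~\eqref{eqn:F_expansion}, the function $t\mapsto F^\epsilon[\Law X_t]$ has derivative $\langle G[X_t],V\rangle$. This differs from $\langle G[X],V\rangle$ by at most $Lt\|V\|^2$. Integrating over $[0,1]$ gives~\eqref{eqn:F_expansion} with $L$ in place of $L_*$, and the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{An example for Remark~\ref{rmk:compare}}\label{app:misprints}

Let $\cC=\{|x|\le R_0\}$ and $U(x)=\lambda|x|^2/2+\mathrm{const}$, with $C_1=\lambda=2K/\epsilon$. Expanding $U$ exactly and using~\eqref{eqn:H_expansion}, we have
\[
F^\epsilon[\sigma]\ge F^\epsilon[\rho]+\langle g_\rho(X),Y-X\rangle
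\]
for every coupling $(X,Y)$ of $\rho$ and $\sigma$. Apply this to $(X_t,X)$ and to $(X_t,Y)$, and average with weights $1-t$ and $t$. The linear terms cancel, so $F^\epsilon$ is geodesically convex. Since $g_{\delta_x}(x)=\lambda x$, the same inequality shows that $\delta_0$ is a minimizer.

Take $h=1/L_{\mathrm{XL}}$ and $\rho_0=\delta_{x_0}$ with $x_0\in\cC\setminus\{0\}$. Then $\rho_n=\delta_{x_n}$ with $x_n=(1-h\lambda)^nx_0\ne0$, and $F^\epsilon[\rho_n]-F^\epsilon_\opt=\lambda|x_n|^2/2$. With $\rho_n$ on its right side,~\eqref{eqn:rate2} would read $\lambda nh\le1$, which fails for large $n$. With $h$ in the denominator,~\eqref{eqn:rate1} at $n=1$ would read $\lambda h^3\le1$. For $R_0^2=\epsilon$ we have $\lambda=2e^2/\epsilon$ and $h=\epsilon/(2e^2+3e^8)$, so this fails for large $\epsilon$.

\end{document}
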